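# POINTWISE INFINITY THEORY FOR ADABOOST

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breiman proved that Adaboost, run in distribution space on trees with more than D terminal nodes, converges in mean square to half the log-odds when the log-odds is continuous. We strengthen this to convergence at almost every point. For every distribution, convergence holds outside a set of rounds of logarithmic density zero. A logarithmic modulus of continuity removes the exceptional rounds altogether. For D ≥ 2 we find the exact condition on a modulus ω that makes them of ordinary density zero: it is $\sum_k k\,\omega(2^{-2^k})^2<\infty$. Breiman's hypotheses alone are not enough. Under them, Adaboost can vote against the Bayes rule at almost every point, on a set of rounds of upper density one.

## 1 Introduction

Adaboost (Freund and Schapire[1997]) adds one tree at a time to a weighted sum $s_M$ and votes by the sign of the sum. Breiman[2000, 2004] studied it with the training set replaced by the underlying distribution. His main result, Theorem 3 of the 2000 report, assumes an absolutely continuous input distribution P and a continuous log-odds. It concludes that $s_M$ converges in $L_2(P)$ to half the log-odds.

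### 1.1 What Is Known

Later work widened the setting. Bickel, Ritov and Zakai[2006] derived population convergence from a general result on Gauss-Southwell minimization. Zhang and Yu[2005] treated general losses with restricted steps. Mukherjee, Rudin and Schapire[2013] gave a polynomial rate for the exponential loss. Telgarsky, Dudík and Schapire[2015] showed, for any distribution, that the class probabilities fitted by any risk-minimizing sequence converge in $L_1$.

For finite samples, Bartlett and Traskin[2007] proved consistency under early stopping. The dynamics on a fixed training set is a separate subject (Belanich and Ortiz[2012], Wang[2026]).

### 1.2 A Small Error Can Keep Moving

These population results are all averages over x. They make the region where $s_M$ is far from its limit small, but they allow it to move around and return to every point. Someone who wants to classify a given x needs to know whether the vote there settles down. We know of no earlier result on this question.

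Our guide is the theory of orthogonal series. There the factor $\log^2 n$ governs almost everywhere convergence (Rademacher[1922], Menshov[1923]). By a theorem of Kaczmarz and Menshov, $(\log\log n)^2$ governs Cesàro summability (see Alexits[1961]). The trees chosen by Adaboost are far from orthogonal, but both factors reappear.

## 2 Assumptions and Outline of Results

### 2.1 Framework

The input X has an arbitrary distribution P on $[0,1]^D$, and $Y=\pm1$. Put

$$p(x)=P(Y=1|x),\qquad f(x)=\tfrac12\log\frac{p(x)}{1-p(x)}\in[-\infty,\infty].$$

Fix T > D. A *tree* is a ±1-valued tree with at most T terminal nodes and splits of the form $x_i\le t$ or $x_i<t$. We exclude only the trivial case in which one tree predicts Y without error.

A set S of positive integers has *density zero* if $|S\cap[1,M]|/M\to0$, and *upper density one* if the lim sup of this ratio is 1. It has *logarithmic density zero* if $\sum_{m\in S,\,m\le M}1/m=o(\log M)$. A sequence converges *in (logarithmic) density* to a point of $[-\infty,\infty]$ if it leaves each neighborhood of that point only on a set of (logarithmic) density zero.

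A *modulus* is a continuous, concave, nondecreasing function ω on [0,1] with ω(0) = 0. We say f has modulus O(ω) if f is finite and $|f(x)-f(x')|\le C\omega(|x-x'|)$, using the maximum norm. Throughout, $M_k=2^{2^k}$, and C is a constant that may change from line to line.

### 2.2 Outline in Plain Terms

Section 3 collects known facts about the algorithm. Section 4 shows that the square roots of the Adaboost weights have increments bounded like those of an orthogonal series.

At a point with $p(x)\ne1/2$, call round M *wrong* if the vote of $s_M(x)$ differs from the Bayes rule. Section 5 shows that, for every distribution, the wrong rounds at almost every such point have logarithmic density zero. Section 6 shows that they have density zero if f has modulus $O((\log\log1/\delta)^{-\kappa})$ with κ > 1. If the modulus is $O((\log1/\delta)^{-\kappa})$ with κ > 1, there are only finitely many.

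Section 7 proves that our condition for density zero is necessary. Section 8 lists what remains open.

## 3 The Algorithm

Let $L(g)=Ee^{-Yg(X)}$. Its infimum is $L^*=2E\sqrt{p(1-p)}$. Start at $s_0=0$ and put

$$w_m=e^{-Ys_m(X)},\quad L_m=Ew_m,\quad b_m=\max_hE[w_mYh(X)],\quad\gamma_m=b_m/L_m.$$

The maximum over trees is attained, since every sequence of trees has a subsequence converging pointwise to a tree. Let $h_{m+1}$ be any maximizer. Adaboost sets $s_{m+1}=s_m+c_{m+1}h_{m+1}$, where $c_{m+1}$ minimizes $L(s_m+ch_{m+1})=L_m\cosh c-b_m\sinh c$. Thus

$$\tanh c_{m+1}=\gamma_m,\qquad L_{m+1}^2=L_m^2-b_m^2,\qquad\sinh c_{m+1}=b_m/L_{m+1}.\tag{1}$$

Write $A_M=c_1+\dots+c_M$ and $\lambda_m=\log(L_m/L_{m+1})=-\frac12\log(1-\gamma_m^2)$. Comparing power series gives $\lambda_m\ge\gamma_mc_{m+1}/2\ge\gamma_m^2/2$. Since $c_{m+1}=\log(1+\gamma_m)+\lambda_m\le\sqrt{2\lambda_m}+\lambda_m$,

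$$A_M\le\sqrt{2M\log(1/L_M)}+\log(1/L_M).\tag{2}$$

For a finite combination g of trees, let $\|g\|$ be the infimum of the sum of absolute coefficients over its representations. The indicator of a rectangle R is a signed sum of $2^D$ orthant indicators, each of the form (h+1)/2. So $\|I_R\|\le2^D$, as in Breiman's Proposition 2.

The next bound and its proof come from Lemmas 2–5 of Mukherjee, Rudin and Schapire[2013]. We repeat the argument because we need it for distributions, with the factor log L(g) kept.

**Proposition 1.** *If $\|g\|\le B$, then*

$$L_M-L(g)\le\big(B^2(\log L(g))^4/M\big)^{1/5}\le(B^6/M)^{1/5}.$$

Proof: Let $R_m=\log(L_m/L(g))$ and $S_m=B+A_m$. We may assume $R_M>0$. Jensen's inequality under the weights $w_m/L_m$ gives $R_m\le\gamma_mS_m$. Hence $R_{m+1}=R_m-\lambda_m\le R_m(1-c_{m+1}/2S_m)$, and $R_m^2S_m$ is nonincreasing for m ≤ M.

It follows that $\gamma_m\ge R_m^3/(BR_0^2)$, and so

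$$R_{m+1}^{-5}-R_m^{-5}\ge5R_m^{-6}\lambda_m\ge1/(B^2R_0^4).$$

Sum over m, and use $L_M-L(g)\le R_M$ and $|R_0|\le B$. ∎

## 4 Adaboost Resembles an Orthogonal Series

Put $u_m=\sqrt{w_m}$.

**Proposition 2.** *For all m < n, $\ E(u_m-u_n)^2\le8(L_m-L_n)$.*

Proof: If $L_n\le L_m/2$, the left side is at most $L_m+L_n\le3(L_m-L_n)$. Otherwise (1) gives, for m ≤ k < n,

$$b_kc_{k+1}\le b_k^2/L_{k+1}=(L_k^2-L_{k+1}^2)/L_{k+1}\le3(L_k-L_{k+1}).$$

For any i and l, the inequality $\log t\le t-1$ gives

$$(u_i-u_l)^2=w_i-w_l-2w_l(u_i/u_l-1)\le w_i-w_l+w_lY(s_i-s_l).$$

Therefore $E(u_i-u_l)^2\le L_i-L_l+b_l|A_i-A_l|$. Choose l to minimize $b_l$ over m ≤ l < n, and add the cases i = m and i = n:

$$E(u_m-u_l)^2+E(u_n-u_l)^2\le L_m-L_n+\sum_{k=m}^{n-1}b_kc_{k+1}\le4(L_m-L_n).$$

The claim follows. ∎

Comparing iterates through a round with a small gradient is a device that goes back to Jones[1987]. The next step is the Rademacher–Menshov argument (see Móricz[1976]).

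**Corollary 3.** *If $m_0<m_1<\dots<m_n$ and $n=2^j$, then*

$$E\max_i(u_{m_i}-u_{m_0})^2\le8(j+1)^2(L_{m_0}-L_{m_n}).$$

Proof: The interval [0,i] is a union of at most j+1 dyadic intervals. So the maximum is at most j+1 times the sum of squared increments over all dyadic intervals of [0,n]. By Proposition 2, each of the j+1 lengths contributes at most $8(L_{m_0}-L_{m_n})$ to the expectation of that sum. ∎

## 5 Pointwise Convergence for Every Distribution

**Theorem 1.** *For P-almost every x, $s_M(x)\to f(x)$ in logarithmic density. Also $s_{M_k}(x)\to f(x)$.*

Proposition 2 is not enough for this, since orthogonal series can diverge along any prescribed subsequence. We use the geometry of trees to compare $s_{M_k}$ with a martingale.

Proof: Write $M=M_k$. Cut each axis at the points j/M, 0 ≤ j ≤ M, and at the lower quantiles of order j/M, 0 < j < M, of that coordinate. The cut points and the open intervals between them divide the axis into at most 4M pieces. Each open piece has probability at most 1/M.

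Let $\mathcal F_k$ be generated by the products of pieces. These σ-fields increase and generate the Borel sets, so $p_k=E(p|\mathcal F_k)\to p$ almost surely. Put

$$\Lambda_k=2E\sqrt{p_k(1-p_k)},\qquad\psi(v,t)=\big(\sqrt v\,e^{-t/2}-\sqrt{1-v}\,e^{t/2}\big)^2.$$

If g is $\mathcal F_k$-measurable, then $L(g)-\Lambda_k=E\psi(p_k,g)$. Also, if $v_k\to v$ and $\psi(v_k,t_k)\to0$, then $t_k\to\frac12\log(v/(1-v))$ in $[-\infty,\infty]$.

Let [g] denote g truncated at $\pm\frac18\log M$. Then $L([g])\le L(g)+M^{-1/8}$.

a) The truncated half log-odds of $p_k$ has loss at most $\Lambda_k+M^{-1/8}$ and norm at most $(8M)^D\log M$. Fix d with $2^d\ge6D+2$. Since $M_{k+d}=M^{2^d}$, Proposition 1 gives

$$L_{M_{k+d}}\le\Lambda_k+CM^{-1/8}.\tag{3}$$

b) Call k *ordinary* if $L_M\ge1/M$. For such k, (2) gives $A_M\le C\sqrt{M\log M}$. In each tree of $s_M$, move every split that falls inside an open piece to an end of that piece. The resulting sum $\tilde s_k$ is $\mathcal F_k$-measurable, and

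$$E|\tilde s_k-s_M|\le2TA_M/M\le CM^{-1/4}.\tag{4}$$

The exponential has Lipschitz constant $M^{1/8}$ on the truncated range, so $L([\tilde s_k])\le L_M+CM^{-1/8}$. With (3),

$$E\psi(p_k,[\tilde s_k])\le L_{M_k}-L_{M_{k+d}}+CM_k^{-1/8}.$$

The right side is summable in k. So along the ordinary k, almost surely $[\tilde s_k]\to f$, and hence $\tilde s_k\to f$. The bound (4) is summable too, so $s_{M_k}\to f$ along these k.

For the other k, $E\psi(p,s_{M_k})\le L_{M_k}<1/M_k$, which gives the same conclusion. This proves the second assertion.

c) It follows that $u_{M_k}\to u=e^{-Yf(X)/2}$ almost surely, and u is almost surely finite. By Proposition 2,

$$E\sum_k2^{-k}\sum_{M_k\le m<M_{k+1}}\frac{(u_m-u_{M_k})^2}m\le C\sum_k(L_{M_k}-L_{M_{k+1}})\le C.$$

So, almost surely, the sum of $(u_m-u)^2/m$ over the kth block is $o(2^k)$. Adding blocks gives $\sum_{m\le n}(u_m-u)^2/m=o(\log n)$. Thus $u_m\to u$ in logarithmic density. Since $s_m=-2Y\log u_m$, the first assertion follows. ∎

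Since $\Lambda_k\to L^*$, (3) also shows that $e_M=L_M-L^*\to0$. For finite f,

$$L(g)-L^*=E\,\frac{\cosh(f-g)-1}{\cosh f}.\tag{5}$$

So for bounded f we recover Breiman's $L_2(P)$ convergence.

## 6 A Little Smoothness Settles the Vote

Define the approximation error

$$\Delta(B)=\inf\{L(g):\|g\|\le B\}-L^*.$$

**Theorem 2.** *Each of the following holds for P-almost every x.*

*i) If $\sum_kk\,\Delta(M_k)<\infty$, then $s_M(x)\to f(x)$ in density, and also along $M=2^j$.*

*ii) If $\sum_jj\,\Delta(2^j)<\infty$, then the whole sequence $s_M(x)$ converges to f(x).*

*iii) If $e_M=O(M^{-2\alpha})$ with α > 0, and f(x) is finite, then $|s_M(x)-f(x)|=O(M^{-\alpha}\log^2M)$.*

Proof: Proposition 1 gives

$$e_M\le\Delta(M^{1/8})+M^{-1/20}.\tag{6}$$

So the hypotheses of i) and ii) imply $\sum ke_{M_k}<\infty$ and $\sum je_{2^j}<\infty$ respectively.

i) Corollary 3 and summation by parts give

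$$\sum_kE\max_{2^k\le j\le2^{k+1}}(u_{2^j}-u_{M_k})^2\le8\sum_k(k+1)^2(e_{M_k}-e_{M_{k+1}})\le8\sum_k(2k+1)e_{M_k}<\infty.$$

With Theorem 1, $u_{2^j}\to u$ almost surely. By Proposition 2,

$$E\sum_j2^{-j}\sum_{2^j\le m<2^{j+1}}(u_m-u_{2^j})^2\le8.$$

Hence $\sum_{m\le n}(u_m-u)^2=o(n)$ almost surely, which gives convergence in density.

ii) The hypothesis implies that of i), so $u_{2^j}\to u$. By Corollary 3,

$$E\max_{2^j\le m\le2^{j+1}}(u_m-u_{2^j})^2\le8(j+1)^2(e_{2^j}-e_{2^{j+1}}).\tag{7}$$

This is summable, again by parts.

iii) Proposition 2 and Fatou's lemma give $E(u_m-u)^2\le8e_m$. With (7), the maximum of $(u_m-u)^2$ over the jth block has expectation at most $Cj^22^{-2\alpha j}$. Divide by $j^42^{-2\alpha j}$ and sum over j. This gives the stated rate for $u_m-u$. Where f is finite, u > 0, and the rate passes to logarithms. ∎

**Corollary 4.** *Let f have modulus O(ω), and let P be arbitrary. The conclusion of i) holds if*

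$$\sum_kk\,\omega(2^{-2^k})^2<\infty.\tag{8}$$

*The conclusion of ii) holds if $\sum_jj\,\omega(2^{-j})^2<\infty$.*

Proof: Let g equal the central value of f on each of $n^D$ equal cubes. Then $\|g\|\le Cn^D$, and (5) gives $\Delta(Cn^D)\le C'\omega(1/n)^2$. The hypotheses of Theorem 2 follow by monotonicity. ∎

For Hölder continuous f, (6) and iii) give a polynomial rate at almost every point.

Theorem 2 also covers abrupt boundaries. Take the example in Section 8 of Breiman[2000], with P uniform on the square and p the indicator of a quarter disc. On an n by n grid let $g=\pm\log n$ on the pure cells and g = 0 on the others. This gives $\Delta(Cn^2\log n)\le C/n$, so ii) applies.

## 7 The Condition Is Exact

**Theorem 3.** *Let D ≥ 2 and T > D, and let ω be a modulus for which (8) fails. There is a distribution such that f has modulus O(ω), $-3/4\le f\le-1/4$ everywhere, and the following holds however ties between trees are broken. For P-almost every x, the set*

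$$\{M:s_M(x)>0\}$$

*has upper density one and contains infinitely many powers of 2.*

*If $\omega(\delta)\log\log(1/\delta)$ is unbounded as δ → 0, then P can be taken absolutely continuous.*

Thus, for D ≥ 2, **condition (8) is necessary and sufficient** for almost everywhere convergence in density to hold for all P and all f of modulus O(ω).

The absolutely continuous examples satisfy all of Breiman's hypotheses. So even under those hypotheses, logarithmic density in Theorem 1 cannot be replaced by density. They exist for $\omega(\delta)=(\log\log1/\delta)^{-\kappa}$ near 0 whenever 0 < κ < 1, while Corollary 4 rules them out for κ > 1.

The proof is deferred to the appendices. Its plan is as follows. Appendix I builds a chain of successive best fits $t_1,\dots,t_n$ to a very small target. Along the chain a spike of height 1 travels across n sites. The logarithmic shape of the spike is Menshov's.

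Appendix II writes the ingredients of these fits into checkerboards of very different shapes, a device familiar from discrepancy theory (Roth[1954]). Each checkerboard costs far more trees than the one before, and products of two cost more still. This forces Adaboost to stay near each fit in turn for a long time.

## 8 Discussion

The threshold for convergence of the whole sequence is not settled here. For D ≥ 2 it lies between the moduli $(\log\log1/\delta)^{-1}$ and $(\log1/\delta)^{-1}$. Our example acts over long stretches of rounds. Closing the gap requires knowing how much a sum of trees can oscillate between rounds M and 2M.

The examples also use irregular input distributions. We do not know whether continuity of f is enough for almost everywhere convergence when P is uniform. Nor do we know whether (8) remains necessary for absolutely continuous P in the borderline range where $\omega(\delta)\log\log(1/\delta)$ is bounded.

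## Appendix I. A Traveling Spike

For an integer z, let H(z) be the sum of 1/v over $v=\frac12,\frac32,\dots$ with v < |z|. Fix n ≥ 2, put $\ell=H(n)\ge\log n$, and define

$$\tau(z)=\max(0,\,1-H(z)/\ell)^2.$$

Then τ is even, 0 ≤ τ ≤ 1, τ(0) = 1, and τ(z) = 0 for |z| ≥ n. Call the 3n integers −n < z ≤ 2n *sites*.

**Lemma.** *For 0 < ε ≤ 1/4 there is K = K(ε) ≥ 2 with the following property. Let 0 < μ ≤ ε and $K\sqrt\mu/\log n\le a\le1$. Then some finite probability space carries functions $\varphi,t_1,\dots,t_n$, and indicators $I_z$ of disjoint events indexed by the sites, such that:*

*i) φ is symmetrically distributed on {0, ±a, ±2a}, and $|t_k|\le K$.*

*ii) $G_l=\sinh(\varphi-t_l)$ is orthogonal to 1, to every $I_z$, and to $t_1,\dots,t_l$.*

*iii) Each site z has a "test atom" of mass μ/3n on which $I_z=1$, φ = 0 and $t_k=\tau(z-k)$.*

*iv) There is a "null atom" of mass at least $1-\mu-2\varepsilon^2$ on which all these functions vanish.*

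Proof: Constants here depend only on ε.

a) *Canceling the gradient at each site.* Define Φ by $\varepsilon\sinh\Phi(t)=\sinh t$. Besides the test atoms, give each site a second atom of mass εμ/3n, with $I_z=1$, φ = 0 and $t_k=-\Phi(\tau(z-k))$. Then $G_l$ integrates to zero over the two atoms of each site.

Put $U=\sinh\tau$ and $V=\tau+\Phi(\tau)$. The atoms so far contribute $-\Gamma(l-k)$ to $EG_lt_k$, where

$$\Gamma=\frac\mu{3n}\,U*V$$

and the convolution is over the integers. We must cancel this contribution for k ≤ l.

b) *Γ has small second differences.* Write $\partial U(v)=U(v+\frac12)-U(v-\frac12)$ for $v\in\mathbb Z+\frac12$. Both U and V are functions of H/ℓ with bounded Lipschitz derivatives. By the mean value theorem,

$$\partial U(v)=\frac{\alpha(v)}{\ell v},\qquad\partial V(v)=\frac{\beta(v)}{\ell v},$$

where α and β are even, bounded and finitely supported. For 0 < v < v′ we have $H(v'+\frac12)-H(v-\frac12)\le3\log(v'/v)$, so

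$$|\alpha(v)-\alpha(v')|+|\beta(v)-\beta(v')|\le\frac C\ell\log\frac{v'}v.$$

For an integer j ≠ 0,

$$\partial^2(U*V)(j)=\sum_v\partial U(v)\,\partial V(j-v)=\frac1{\ell^2j}\sum_v\alpha(v)\beta(j-v)\Big(\frac1v+\frac1{j-v}\Big).$$

Pairing v with −v gives

$$\Big|\sum_v\frac{\alpha(v)\beta(j-v)}v\Big|\le\frac C\ell\sum_{v>0}\frac1v\log\frac{|j|+v}{\big||j|-v\big|}\le\frac C\ell.$$

For the last step, the summand is at most C/|j| when v < |j|/2, and at most $C|j|/v^2$ when v > 2|j|. In between it is at most $(2/|j|)\log(3|j|/||j|-v|)$. Each of the three ranges has a bounded sum.

The term with 1/(j−v) is the same with α and β exchanged. So $|\partial^2(U*V)(j)|\le C/(\ell^3|j|)$ for j ≠ 0. At j = 0 the bound is $C/\ell^2$, and for |j| ≥ 2n the value is zero. Therefore

$$S:=\sum_j|\partial^2\Gamma(j)|\le\frac{C\mu}{n\ell^2}.$$

Since Γ(j) = 0 for |j| ≥ 2n−1, also $|\partial\Gamma|\le S$ and $|\Gamma(0)|\le2nS$.

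Take mixed differences of the array Γ(l−k), 1 ≤ k,l ≤ n, bordered by zeros at k = 0 and l = 0. This gives

$$\Gamma(l-k)=\sum_{i,j=1}^nm_{ij}I(i\le k,\ j\le l),\qquad\sum|m_{ij}|\le5nS\le C\mu/\ell^2.$$

c) *Canceling Γ.* For each nonzero $m_{ij}$, let σ be its sign and let j′ = max(i,j). Add two atoms.

- On the first, φ = a. Here $t_k=0$ for k < i, $t_k=a$ for i ≤ k < j′, and $t_k=(1-\sigma)a$ for k ≥ j′.
- On the second, φ = 2a and $t_k=aI(k\ge j')$.

For k ≤ l, the values of $G_lt_k/(a\sinh a)$ on these atoms are

$$\sigma I(i\le k<j'\le l)+(\sigma-1)I(k\ge j')\qquad\text{and}\qquad I(k\ge j').$$

Their sum is $\sigma I(i\le k,\ j\le l)$.

Add also the mirror images of both atoms, with φ and all $t_k$ negated. Give each of the four atoms mass $|m_{ij}|/(2a\sinh a)$, and set every $I_z=0$ on them.

Altogether the new atoms contribute 0 to $EG_l$, and Γ(l−k) to $EG_lt_k$ for k ≤ l. Their total mass is at most $C\mu/(\ell a)^2$, which is at most $\varepsilon^2$ if K is large. Put the remaining mass on the null atom, and take K ≥ max(2, Φ(1)). ∎

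## Appendix II. Proof of Theorem 3

The example has independent stages r = 1, 2, …. Stage r uses the Lemma with parameters $\varepsilon_r,\mu_r,a_r,n_r$, where $1/\varepsilon_r$ is an even integer. Put $\delta_r=2^{-n_r^{32}}$. Besides the hypotheses of the Lemma, we require

$$n_r\ge n_0(\varepsilon_r),\qquad n_{r+1}\ge n_r^{32},\qquad\sum_r\mu_r=\infty,\qquad\sum_{i\ge r}a_i\le\min(\tfrac18,\omega(\delta_r)).\tag{9}$$

Constants C now depend only on ε, D and T. The threshold $n_0$ is chosen to make the estimates below hold where they are stated "for large n". Parameters satisfying (9) are found in part g).

a) *Coding one stage.* Drop the index r. Put q = 3n/ε, an even integer, and $N=3n+n^9+1$. Draw an atom from the space of the Lemma. Given the atom, draw independent $Z_1,\dots,Z_N\in\{0,\dots,q-1\}$ as follows.

- The first 3n correspond to the sites. The one for site z, written $Z_{(z)}$, is 0 if $I_z=1$. Otherwise it is uniform on the nonzero values.
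- Next come n groups of $n^8$ variables. Each variable in group k takes the value v with probability $(1+(-1)^vd_k)/q$, where
$$d_k=\Big(t_k-\sum_z\tau(z-k)I_z\Big)\Big/(K+1)\in[-1,1].$$
- $Z_N$ equals 1, 2, 3, 4 when φ equals a, −a, 2a, −2a respectively. When φ = 0 it is uniform on the other values.

Let $i_l=3n+ln^8<N$ be the last index in group l. For $i\le i_l$, the conditional mean of any function χ of $Z_i$ is a linear combination of 1, the $I_z$, and $t_1,\dots,t_l$. So by ii) of the Lemma,

$$E\,G_l\,\chi(Z_i)=0\qquad(i\le i_l).\tag{10}$$

The function

$$\tilde t_l=\sum_z\tau(z-l)I(Z_{(z)}=0)+\frac{K+1}{n^8}\sum_{i\in\text{group }l}(-1)^{Z_i}$$

has conditional mean $t_l$. It satisfies $|\tilde t_l|\le K+2$ almost surely, and $E|\tilde t_l-t_l|\le(K+1)n^{-4}$.

Now define digit positions

$$\rho_i=4N(N+1)i,\qquad\rho'_i=4N^2(N+1-i),\qquad\nu_i=\rho_i+\rho'_i.$$

They satisfy

$$\nu_{i+1}=\nu_i+4N,\qquad\rho_j+\rho'_i\ge\nu_N\quad(i<j).\tag{11}$$

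The stage supplies each of the coordinates $x_1,x_2$ with $\nu_N$ *main digits* in base q, followed by one *gap digit*. Given the atom and Z, the main digits are uniform subject to

$$(\text{digit }\rho_i\text{ of }x_1)+(\text{digit }\rho'_i\text{ of }x_2)\equiv Z_i\pmod q,\qquad i=1,\dots,N.$$

Each of the two main strings, taken alone, is uniform. The gap digits are independent and uniform on the nonzero values.

b) *The distribution.* Concatenate the digits of all stages to get mixed-radix expansions of $X_1$ and $X_2$. Let the other coordinates be independent and uniform. Call the law of X so obtained Q. From here on, E refers to this construction, hidden atoms included. Put

$$f=-\tfrac12+\sum_r\varphi_r\in[-\tfrac34,-\tfrac14].$$

For large n, $q^{\nu_N+1}\le2^{n^{28}}$. By induction, the place value of the gap digit of stage r is at least $\delta_r$. The digits before stage r therefore divide the square into at most $4^{n_r}$ equal cells.

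Take two possible digit sequences for $(x_1,x_2)$. Let r be the first stage such that they differ somewhere before its gap digit. Gap digits are nonzero, so the two points are at distance at least $\delta_r$. Their values of $\varphi_i$ agree for i < r, so their values of f differ by at most $4\sum_{i\ge r}a_i\le4\omega(\delta_r)$.

Thus f is a function of X with modulus 4ω. Since ω is subadditive, the formula $\inf_{x'}\{f(x')+4\omega(|x-x'|)\}$ extends f to the cube with the same modulus. Truncate the extension to [−3/4, −1/4].

Define $p=e^f/(2\cosh f)$ and $dP=\cosh f\,dQ/E\cosh f$. Then P and Q have the same null sets, $L^*=1/E\cosh f\ge3/4$, and

$$L(g)=L^*J(g),\qquad\text{where }J(g)=E\cosh(f-g).$$

We also use J for random variables g that depend on the hidden atoms.

c) *Each fit can be reached.* Fix a stage r and an index 1 ≤ l ≤ n. Put

$$F=-\tfrac12+\sum_{i<r}\varphi_i,\qquad\nu=\nu_{i_l},\qquad B=q^{\nu+N}.$$

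Any function of $Z_i$ is constant on the cells of a grid of at most $4^nq^{\nu_i}$ rectangles, and F is constant on at most $4^n$ cells. So for large n,

$$\|F+\tilde t_l\|\le2^D4^n(3n+K+2)q^\nu\le B.$$

Also $J(F+\tilde t_l)\le J(F+t_l)+Cn^{-4}$.

Apply the first bound of Proposition 1 to $g=F+\tilde t_l$. Either $L(g)\ge1\ge L_M$, or $|\log L(g)|\le1$. In both cases, for large n,

$$J(s_M)\le J(F+t_l)+3n^{-3}\qquad\text{for }M\ge n^{15}B^2.\tag{12}$$

d) *Trees can hardly improve on it.* Let $G=\sinh(f-F-t_l)$, so that |G| ≤ C. The sum $\sum_{i>r}\varphi_i$ is symmetric and independent of the first r stages. So the conditional mean of G given these stages is $\theta G_l$, with a constant θ ∈ [1,2]. In particular $EG(F+t_l)=0$. We claim that for large n,

$$|E\,G\,h(X)|\le q^{-N}/B\qquad\text{for every tree }h.\tag{13}$$

A tree is a signed sum of at most T rectangle indicators, so consider one rectangle. The coordinates after the second only contribute a factor in [0,1].

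Condition on the earlier stages and rescale their cell to the unit square. The main digits define a grid of mesh $q^{-\nu_N}$. Outside two rows and two columns, of total probability at most $4q^{-\nu_N}$, our rectangle agrees with a rectangle R made of grid cells. It remains to bound $EG_lI_R$.

Fourier expansion on $(\mathbb Z/q)^N$ gives, with $\zeta=e^{2\pi\sqrt{-1}/q}$,

$$EG_lI_R=\sum_{v\in(\mathbb Z/q)^N}E\big[G_l\zeta^{-v\cdot Z}\big]\int_R\zeta^{v\cdot Z(x)}\,dx_1dx_2.$$

Here Z(x) is read from the digits of x. The coefficient at v = 0 vanishes. For v ≠ 0, let i ≤ j be the first and last indices at which v is nonzero.

The integrand is a function of $x_1$ times a function of $x_2$, each of absolute value 1. The first has mean zero on every q-adic interval of length $q^{1-\rho_j}$. The second has mean zero on every q-adic interval of length $q^{1-\rho'_i}$. So the integral is at most $4q^{2-\rho_j-\rho'_i}$ in absolute value.

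By (10), the coefficient vanishes if $i=j\le i_l$. In all other cases (11) gives $\rho_j+\rho'_i\ge\nu+4N$. There are $q^N$ terms, and $\nu_N\ge\nu+4N$. Hence $|EGh|\le Cq^{2-\nu-3N}$, which proves (13).

e) *Adaboost lingers near each fit.* Let $m_l$ be a power of 2 in $[n^{15}B^2,2n^{15}B^2]$, and take M in the window $W_l=[m_l,nm_l]$. By (2) and $L^*\ge3/4$, we have $A_M\le2\sqrt M\le3n^8B$. So (13) gives $|EGs_M|\le n^{-3}$ for large n.

Since $\cosh''\ge1$,

$$J(s_M)\ge J(F+t_l)-EG(s_M-F-t_l)+\tfrac12E(s_M-F-t_l)^2.$$

Combining this with (12) and $EG(F+t_l)=0$,

$$E(s_M-F-t_l)^2\le8n^{-3}\qquad(M\in W_l).$$

Let $\mathcal T_l$ be the event that the stage draws the test atom of site l. On it $F+t_l\ge1/4$. So for each $M\in W_l$, the event $\mathcal T_l\cap\{s_M(X)\le0\}$ has probability at most $128n^{-3}$.

Say the stage *hits* if $\mathcal T_l$ occurs for some 1 ≤ l ≤ n. Say it *fails* if, in addition, $s_M(X)\le0$ either for $M=m_l$ or for more than a fraction 1/n of the rounds in $W_l$. By Markov's inequality and a sum over l, failure has probability at most 256/n.

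These probabilities are summable over the stages, so almost surely only finitely many stages fail. Hits are independent and have probabilities $\mu_r/3$, so almost surely infinitely many stages hit.

At a hit without failure, $s_{m_l}(X)>0$. Moreover $s_M(X)>0$ for a fraction at least $(1-1/n)^2$ of all $M\le nm_l$. This is the required behavior.

f) *Absolute continuity.* Suppose that $\mu_r=\varepsilon_r$ and $\sum\varepsilon_r^2<\infty$. A test atom then has mass 1/q. On the test atoms and the null atom all $d_k$ vanish.

Consider a value of Z whose last entry is not 1, 2, 3 or 4. If exactly one of its first 3n entries is zero, it has probability at least $q^{-N}$. If none is zero, its probability is at least

$$(1-\varepsilon-2\varepsilon^2)\Big(\frac q{q-1}\Big)^{3n}q^{-N}\ge(1-\varepsilon-2\varepsilon^2)(1+\varepsilon)q^{-N}\ge(1-4\varepsilon^2)q^{-N}.$$

The remaining values have total probability at most $\varepsilon^2+4/q$ under the uniform law. Counting the gap digits, the digits of the stage are within total variation distance $5\varepsilon^2+6/q$ of uniform digits.

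These distances are summable. Replacing all digits after stage r by uniform digits gives an absolutely continuous law, and these laws tend to Q in total variation. So Q and P are absolutely continuous.

g) *Choice of parameters.* First suppose that $\omega(\delta)\log\log(1/\delta)$ is unbounded. Then so is $\omega(2^{-n^{32}})\log n$. Take

$$\mu_r=\varepsilon_r=\frac1{2r+2},\qquad a_r=\frac{K(\varepsilon_r)}{\log n_r}.$$

Choose the $n_r$ successively to satisfy the first two conditions of (9) and $a_r\le\frac12\min(a_{r-1},\omega(\delta_r))$, starting from $a_0=1/8$. Then (9) holds and f) applies.

Finally, suppose only that (8) fails. Take $\varepsilon_r=1/4$ and $n_r=2^{32^r}$, so that $\delta_r=1/M_k$ with $k=32^{r+1}$. Grouping the terms of (8) between successive powers of 32 shows that $\sum_r(\omega(\delta_r)\log n_r)^2=\infty$. Put

$$\eta_r=\min\big(\omega(\delta_r),1/\log n_r\big),\qquad a_r=\eta_r-\eta_{r+1},\qquad\mu_r=(a_r\log n_r/K)^2\le\tfrac14.$$

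A nonzero modulus is strictly increasing near 0, so $a_r>0$ for large r. Also $\sum_{i\ge r}a_i=\eta_r$. The sequence $32^r\eta_r$ is not square summable, and

$$32^r\eta_r=\sum_{i\ge0}32^{-i}\,(32^{r+i}a_{r+i}).$$

By Minkowski's inequality, $32^ra_r$ is not square summable either. So $\sum\mu_r=\infty$. After discarding finitely many initial stages, all of (9) holds. ∎
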